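# Stagger: The Optimal Uniform Ratio for Anytime Batch Prediction Lies Between 0.85 and √3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a predictor must lose by not knowing its time budget. Time is averaged over a batch of examples, examples may be revisited, and performance is the reduction in expected loss. We present Stagger, which merges any finite library of budgeted predictors into one anytime predictor. At every time, it obtains at least 85% of the improvement of the best library member, or mixture of members, with the same average cost. The guarantee needs no convexity, submodularity or eigenvalue condition. No method can guarantee more than $\sqrt3/2\approx86.6\%$, even for least squares with well-conditioned Gaussian features. A linear programming variant attains the optimal worst-case ratio, whose exact value in this interval we leave open. With twice the time, 99.6% is attainable. Merging takes polynomial time, but the library is an input, and training a good one may be hard.

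## 1 Introduction

A perception system often has to label thousands of image regions before an interruption whose time is unknown. Had the deadline been announced, its designer could have chosen a model for exactly that budget. The best models for different budgets may share no computation, so work done to prepare for an early interruption can be useless at a late one. The basic question about anytime prediction is how large this loss has to be.

Grubb and Bagnell [5] posed the question as one of *uniform near-optimality*: a single predictor should obtain a fixed fraction of the best possible improvement at all budgets. Building on greedy submodular maximization [3, 11], they proved the fraction $1-e^{-\gamma}$ for a refitting variant of SpeedBoost, at the times when its weak predictors finish. Here $\gamma\le1$ depends on the curvature of the loss and on the smallest eigenvalue of the weak predictors' correlation matrix. The bound never exceeds $0.633$, and it vanishes for linearly dependent weak predictors.

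Hu et al. [8] improved the eigenvalue dependence for linear prediction. They also showed that a fixed sequence given less than four times its competitor's budget cannot guarantee any constant fraction at all budgets.

The SpeedBoost paper contains a second idea, which its analysis does not use. In its detection experiment, cost is averaged over a batch, and filters let the predictor pass over some examples and return to them later. We show that this freedom alone gives uniform near-optimality, for every loss and every distribution. The best possible ratio is a universal constant $\rho^*$, and
$$0.85<\rho^*\le\sqrt3/2=0.866\ldots$$
In particular, for any finite set of weak predictors with fixed positive costs, there exists an anytime predictor within a factor $0.85$ of *every* program built from them, including adaptive and nonlinear ones.

The closest general results concern contract algorithms, which are told their budget in advance. Restarting with doubled budgets makes such an algorithm interruptible at a factor of 4 in time [10], an idea also used for neural networks [7]. Cycling through many problem instances with geometrically growing budgets reduces the factor per instance toward $e$ [9, 12]. A random offset does the same in online bidding [2]. These results spend extra time to match the competitor. Applied as black boxes at equal time, they give ratios of $1/4$ and $1/e$ in our setting. In incremental maximization of accountable set functions, ratios of $1/2.618$ for deterministic and $1/1.772$ for randomized algorithms are known [1, 4].

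We borrow the cyclic schedule and the random offset from this literature. The new ingredients are the rule for changing models and its analysis. The rule uses improvement per unit of a *power* of the cost. Hassin and Rubinstein [6] used powers of weights for a related purpose, to obtain matchings that are good at every cardinality.

Two differences from [5, 8] matter. Their guarantees hold under a deadline for each example, while ours concern average time. They also train their predictors greedily, while we take budgeted predictors as given and isolate the price of making them anytime.

We first set up the framework, describe two algorithms and illustrate them on a regression problem. We then prove the guarantee and the nearly matching limit.

## 2 Anytime Prediction Framework

Examples $(x,y)$ are drawn from an arbitrary distribution, which may be the empirical distribution of a data set. For a nonnegative loss $l$, let $\mathcal R[f]=\mathbb E\,l(f(x),y)$.

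A *program* accesses $x$ by evaluating weak predictors, paying a cost for each evaluation, and then outputs a prediction. Its decisions may depend on earlier outputs and on a random seed independent of the example. Let $\tau(f)$ be its expected total cost. We fix a free default predictor $f_0$ of finite risk and define the *gain*
$$z(f)=\mathcal R[f_0]-\mathcal R[f].$$

A *library* consists of $f_0$ and finitely many programs of finite risk and positive finite cost. Its *profile* $z^*(T)$ is the largest gain of a random mixture of its members with expected cost at most $T$.

The profile is concave, nondecreasing and piecewise linear. We ignore the trivial case $z^*\equiv0$. Its vertices $(\tau_j,z_j)$ are attained by library members $f_j$ and satisfy
$$0=\tau_0<\tau_1<\dots<\tau_m,\qquad 0=z_0<z_1<\dots<z_m,$$
with decreasing slopes $(z_j-z_{j-1})/(\tau_j-\tau_{j-1})$. The profile is constant after $\tau_m$. We call any such list of vertices a *table*.

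**Definition 2.1.** An *anytime predictor* is a family of programs $(A_T)_{T\ge0}$ with a common seed such that:

1. $\tau(A_T)\le T$ for all $T$;
2. for every example and seed, and all $T\le T'$, the evaluations made by $A_T$ are a prefix of those made by $A_{T'}$.

It has *uniform ratio* $\rho$ if $z(A_T)\ge\rho\,z^*(T)$ for all $T\ge0$.

Computation is never refunded, but different examples may advance at different rates. Corollary 5.9 gives a version of our guarantee for a finite batch with a hard limit on total time.

## 3 Stagger

Stagger gives each predictor $f_j$ a release time $b_j$ on an artificial clock. Each example is visited once per clock unit, and different examples are visited at different offsets. At a visit, the example receives the best predictor released so far. Write $a_+=\max(a,0)$.

> **Algorithm 1: Stagger**
>
> **Given:** a table, an exponent $p\ge1$, a rate $\beta>0$ and a time factor $s\ge1$. The defaults are $p=4/3$, $\beta=5/3$, $s=1$.
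>
> 1. For $j=1,\dots,m$, let
> $$b_j=\frac1\beta\ln\frac{\tau_j^p-\tau_{j-1}^p}{z_j-z_{j-1}}.$$
> 2. Let $F(\theta)=\sum_j(\tau_j-\tau_{j-1})(\theta-b_j)_+$. Put $\theta_0=b_1$, and define $\theta_k$ by $F(\theta_k)=s\tau_k$ for $k=1,\dots,m$.
> 3. For each example, draw $u$ and $U$ independently and uniformly from $(0,1)$. Start with the prediction of $f_0$.
> 4. Visit the example at the clock times in $u+\mathbb Z$. At a visit at time $\theta\ge b_1$, find the largest $j$ with $b_j\le\theta$. If $f_j$ has not been run on this example, run it and adopt its prediction.
>
> **Return** the following family. For $T=s\big((1-\alpha)\tau_{k-1}+\alpha\tau_k\big)$ with $\alpha\in[0,1]$, $A_T$ stops the clock at $\theta_k$ if $U\le\alpha$, and at $\theta_{k-1}$ otherwise. For $T>s\tau_m$, it stops at $\theta_m$.

The release times are increasing, because the slopes of the profile decrease and $t^p$ is convex. When $p=1$, a predictor is released once an exponentially falling threshold reaches its marginal gain per unit time, the quantity that SpeedBoost maximizes. The larger default exponent holds back large jumps in cost.

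Algorithm 1 has a closed form. One can also optimize the schedule for the table at hand. Let $y_{kj}$ be the fraction of examples holding the prediction of $f_j$ at time $\tau_k$.

> **Algorithm 2: Stagger.LP**
>
> **Given:** a table $\mathsf T$.
>
> 1. Let $y_0$ be the point mass at $0$. Maximize $\rho$ over probability vectors $y_1,\dots,y_m$ on $\{0,\dots,m\}$, subject to
> $$\sum_{i=1}^k\sum_{j=1}^m\tau_j\,(y_{ij}-y_{i-1,j})_+\le\tau_k,\qquad \sum_{j=1}^m z_j\,y_{kj}\ge\rho z_k\qquad(1\le k\le m).\tag{1}$$
> Call the optimum $\rho(\mathsf T)$.
> 2. For each example, draw a Markov chain $J_0,\dots,J_m$ with marginals $y_k$, coupling consecutive terms maximally, so that
> $$\Pr(J_k=j\ne J_{k-1})=(y_{kj}-y_{k-1,j})_+.$$
> 3. At stage $k$, if $J_k\ne J_{k-1}$, run $f_{J_k}$ and adopt its prediction.
>
> **Return** the family that completes stage $k$ at time $\tau_k$ and interpolates between stages with an independent $U$, as in Algorithm 1.

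After introducing variables for the positive parts, (1) is a linear program with $O(m^2)$ variables and constraints. Neither algorithm needs the library members to share computation.

## 4 Case Studies

### 4.1 Nested Regression

Every table arises from a least squares problem. Let $\xi_1,\dots,\xi_m$ be independent standard Gaussians, and put
$$h_j=\sum_{i\le j}\sqrt{z_i-z_{i-1}}\;\xi_i .$$
The weak predictor $h_j$ costs $\tau_j$, the target is $y=h_m$, the loss is squared error, and $f_0=0$. The program that outputs $h_j$ has gain $z_j$. These programs form the library of the *nested regression problem* for the table.

**Lemma 4.1.** *In the nested regression problem, let $J$ be the largest index evaluated by a program $f$, with $J=0$ if there is none. Then $z(f)\le\mathbb E z_J$.*

*Proof.* The event $\{J=j\}$, and the output on that event, are determined by the seed and $\xi_1,\dots,\xi_j$. With $h_0=0$, the residual $y-h_j$ is independent of these variables and has mean zero and variance $z_m-z_j$. Hence $\mathbb E[(y-f)^2;J=j]\ge(z_m-z_j)\Pr(J=j)$. Sum over $j$ and use $\mathcal R[f_0]=z_m$. □

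### 4.2 Two Predictors

Take the nested regression problem with $(\tau_1,z_1)=(2,1)$ and $(\tau_2,z_2)=(5,2)$. Suppose each weak predictor is applied to the whole batch before the next one begins.

- If $h_2$ comes first, the gain at time 2 is at most $4/5$, against $z^*(2)=1$.
- If $h_1$ comes first, the gain at time 5 is at most $8/5$, against $z^*(5)=2$.

Either order has ratio at most $0.8$. Greedy selection puts $h_1$ first even when filters are available. Its gain per unit time is $1/2$, while that of $h_2$ is $2/5$ on a fresh example and at most $1/5$ after $h_1$.

Now run $h_1$ on only half of the batch, and then start $h_2$ on the other half. The gains at times 2 and 5 are $0.9$ and $1.8$, so the ratio is $0.9$. Algorithm 1 makes almost this choice, since $b_2-b_1\approx0.52$.

## 5 Theoretical Analysis

We first reduce the performance of Algorithm 1 on all tables to one numerical inequality, and verify it. We then show that Algorithm 2 is optimal and bound what it can achieve.

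### 5.1 A Certificate for All Tables

**Lemma 5.1.** *Stop the clock of Algorithm 1 at $\theta$, and let $n_j=(\theta-b_j)_+$. The expected cost is at most $F(\theta)$, and the gain is*
$$G(\theta)=\sum_{j=1}^m(z_j-z_{j-1})\min(1,n_j).$$

*Proof.* The last visit is uniform on $(\theta-1,\theta]$. The example holds an index at least $j$ exactly when this visit occurs at or after $b_j$, which has probability $\min(1,n_j)$. The index is independent of the example, so the formula for $G$ follows.

Put $b_{m+1}=\infty$ and $n_{m+1}=0$. Predictor $f_j$ is run only at a visit in $[b_j,b_{j+1})\cap(-\infty,\theta]$. The expected number of such visits is the length $n_j-n_{j+1}$ of this set. The expected cost is therefore at most $\sum_j\tau_j(n_j-n_{j+1})=F(\theta)$. □

Fix a target ratio $c\in(0,1)$. For $q>0$, define
$$\psi_{\rm in}(q)=\min_{n\ge0}\Big[q\,e^{\beta n}\big(\min(1,n)-c\big)-n+s\Big],$$
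$$\psi_{\rm out}(q)=\min_{n\ge0}\Big[q\,e^{\beta n}\min(1,n)-n\Big].$$
These functions bound the contributions of cost levels inside and outside the competitor's budget. Neither depends on the table.

**Lemma 5.2.** *Suppose that for some $\kappa>0$,*
$$\int_0^1\psi_{\rm in}(\kappa t^{p-1})\,dt+\int_1^\infty\psi_{\rm out}(\kappa t^{p-1})\,dt\ge0.\tag{2}$$
*Then, for every library, Algorithm 1 is an anytime predictor with $z(A_{sT})\ge c\,z^*(T)$ for all $T\ge0$.*

*Proof.* The prefix property holds by construction, and $\tau(A_T)\le T$ by Lemma 5.1. Both $z(A_{sT})$ and $z^*(T)$ are linear between consecutive $\tau_k$ and constant after $\tau_m$. It therefore suffices to prove $G(\theta_k)\ge cz_k$ for each $k\ge1$.

Write $\theta=\theta_k$, $q(t)=\kappa t^{p-1}$ and $I_j=(\tau_{j-1}/\tau_k,\ \tau_j/\tau_k]$. Let $\nu(t)=\theta-b_j$ on $I_j$ and $\nu(t)=-\infty$ beyond $I_m$. Put $n(t)=\nu(t)_+$. The definition of $b_j$ gives
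$$z_j-z_{j-1}=e^{-\beta b_j}(\tau_j^p-\tau_{j-1}^p)=D\int_{I_j}q(t)\,e^{\beta\nu(t)}\,dt,\qquad D=\frac{p\,\tau_k^p\,e^{-\beta\theta}}{\kappa}.$$
Since $I_1,\dots,I_k$ partition $(0,1]$,
$$\frac{G(\theta)-cz_k}{D}=\int_0^\infty q\,e^{\beta\nu}\big(\min(1,n)-c\,\mathbf 1_{t\le1}\big)\,dt.$$
Where $\nu<0$, the factor in parentheses is nonpositive. Replacing $e^{\beta\nu}$ by $e^{\beta n}$ thus cannot increase the integral.

The equation $F(\theta)=s\tau_k$ says that $\int_0^\infty(n-s\mathbf 1_{t\le1})\,dt=0$. Subtracting this integral gives
$$\frac{G(\theta)-cz_k}{D}\ge\int_0^\infty\Big[q\,e^{\beta n}\big(\min(1,n)-c\,\mathbf 1_{t\le1}\big)-n+s\mathbf 1_{t\le1}\Big]dt.$$
Minimizing the integrand over $n$ separately at each $t$ bounds this below by the left side of (2). □

### 5.2 Verifying the Certificate

**Proposition 5.3.** *For $p=4/3$, $\beta=5/3$ and $s=1$, condition (2) holds for some $c>0.85$.*

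*Proof.* Take $\kappa=5/8$, and first let $c=0.85$. Under the substitution $q=\frac58t^{1/3}$, the left side of (2) becomes a positive multiple of
$$S=32^3\left(\int_0^{5/8}q^2\psi_{\rm in}(q)\,dq+\int_{5/8}^\infty q^2\psi_{\rm out}(q)\,dq\right).$$
We show that $S>0$.

*Step 1: the outer integral.* Let $q\ge5/8$. For $n\ge1$, we have $qe^{\beta n}\ge q\beta n\ge n$. For $n\le1$,
$$qne^{\beta n}-n\ge q\beta n^2-(1-q)n\ge-\frac{(1-q)_+^2}{4\beta q}.$$
The outer integral therefore contributes at least
$$-32^3\cdot\frac3{20}\int_{5/8}^1q(1-q)^2\,dq=-\frac3{20}(576-162)=-62.1.\tag{3}$$

*Step 2: the two branches of $\psi_{\rm in}$.* For $n\ge1$, the expression being minimized is $0.15\,qe^{\beta n}-n+1$. Its minimum over all real $n$ is
$$B(q)=1.6+0.6\ln(q/4).$$
Let $H(q)$ be the minimum over $0\le n\le1$, so that $\psi_{\rm in}\ge\min(H,B)$.

For $0\le n\le1$, put $v=\beta(c-n)\le17/12$ and $Q=qe^{17/12}$. The expression being minimized is then
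$$0.15-0.6\,v\,(Qe^{-v}-1).$$
We claim that, for $v_0\in(0,1)$,
$$1\le Q\le\frac{e^{v_0}}{1-v_0}\quad\Longrightarrow\quad H(q)\ge0.15-0.6\,\frac{v_0^2}{1-v_0}.\tag{4}$$
For $v\le0$, the product $v(Qe^{-v}-1)$ is nonpositive. For $v\ge0$, it increases with $Q$, so we may take $Q=e^{v_0}/(1-v_0)$. The product is then concave on $[0,2]$ and stationary at $v_0$, where it equals $v_0^2/(1-v_0)$. This proves (4).

We apply (4) at four points. In each row $Q>1$, and all listed bounds are strict.

| $q$ | upper bound on $Q$ | $v_0$ | lower bound on $e^{v_0}/(1-v_0)$ | lower bound on $H(q)$ |
|---|---|---|---|---|
| 11/32 | 1.418 | 0.167 | 1.418 | 0.129 |
| 14/32 | 1.804 | 0.273 | 1.807 | 0.088 |
| 17/32 | 2.191 | 0.352 | 2.194 | 0.035 |
| 20/32 | 2.578 | 0.414 | 2.581 | −0.026 |

At $q_0=11/32$, we also have $0.127<B(q_0)<0.128$.

*Step 3: the range $q\le q_0$.* The function $H$ is a minimum of affine functions, so it is concave, and $H(0)=0$. For $a=q/q_0\in(0,1]$,
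$$H(q)\ge aH(q_0)\ge aB(q_0)\ge B(q_0)+0.6(a-1)\ge B(q_0)+0.6\ln a=B(q).$$
Thus $\psi_{\rm in}\ge B$ on this range, which contributes at least
$$32^3\int_0^{q_0}q^2B(q)\,dq=\frac{11^3}{3}\big(B(q_0)-0.2\big)>-32.39.\tag{5}$$

*Step 4: the range $q_0\le q\le5/8$.* Since $B$ is increasing, $\psi_{\rm in}$ exceeds $0.127$, $0.088$, $0.035$ and $-0.026$ at the four points. It is concave, so it lies above the piecewise linear interpolant of these values. For an affine function $L$,
$$\int_a^b\zeta^2L(\zeta)\,d\zeta=\frac{b-a}{12}\Big[(3a^2+2ab+b^2)L(a)+(a^2+2ab+3b^2)L(b)\Big].$$
Apply this with $\zeta=32q$ on $[11,14]$, $[14,17]$ and $[17,20]$. The contribution is at least
$$\tfrac14\big[867(0.127)+2370(0.088)+3486(0.035)-2169(0.026)\big]>96.07.\tag{6}$$

Adding (3), (5) and (6) gives $S>1.5$.

Finally, $B(q_0)$ and the four values of $H$ depend continuously on $c$, and $B(q)=B(q_0)+0.6\ln(q/q_0)$ for every $c$. Our bounds on these five numbers are strict, and Step 1 does not involve $c$. The argument therefore also applies to some $c>0.85$. □

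**Proposition 5.4.** *For $p=1$, $\beta=2$ and $s=2$, condition (2) holds with $c=0.996$.*

*Proof.* Take $\kappa=1$. Since $\psi_{\rm out}(1)=0$, we need only $\psi_{\rm in}(1)\ge0$. For $n\ge1$, minimizing over all real $n$ gives
$$0.004\,e^{2n}-n+2\ge\tfrac12(5+\ln0.008)>0.$$
For $0\le n<1$, it suffices to show $(1-n)e^{2n}\le2-n$. The convex function $\ln\frac{2-n}{1-n}-2n$ is minimized at $n=(3-\sqrt3)/2$. Its value there is $\ln(2+\sqrt3)-3+\sqrt3>0.04$. □

### 5.3 Limits on Every Anytime Predictor

**Theorem 5.5.** *For every library with table $\mathsf T$, Algorithm 2 has uniform ratio $\rho(\mathsf T)$. In the nested regression problem for $\mathsf T$, no anytime predictor has a larger uniform ratio.*

*Proof.* The two left sides in (1) are the expected cost and the gain of Algorithm 2 after stage $k$. Linear interpolation gives the first claim.

For the second, consider an anytime predictor with uniform ratio $\rho$. Let $J_k$ be the largest index it has evaluated at time $\tau_k$, and let $y_k$ be the law of $J_k$. Lemma 4.1 gives the gain constraints in (1).

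If $J_i=j\ne J_{i-1}$, the prefix property implies that $h_j$ was evaluated between times $\tau_{i-1}$ and $\tau_i$. This event has probability at least $(y_{ij}-y_{i-1,j})_+$. Summing the costs of these evaluations gives the cost constraints. Hence $\rho\le\rho(\mathsf T)$. □

**Theorem 5.6.** *Let $w=1+\sqrt3$ and $r=3+\sqrt3$. The table $\mathsf T_m$ with $(\tau_j,z_j)=(r^j,w^j)$ for $1\le j\le m$ satisfies*
$$\rho(\mathsf T_m)\le\frac{\sqrt3}2+\frac1{7m}.$$

*Proof.* Since $1<w<r$, the slopes decrease, so $\mathsf T_m$ is a table. Take a feasible solution of (1), and write $a_{ij}=(y_{ij}-y_{i-1,j})_+$ for $1\le i,j\le m$.

*Costs.* For $k\le m$, we have $\sum_{i\le k}\sum_ja_{ij}r^{j-k}\le1$. For $k>m$, the last cost constraint gives $\sum_{i,j}a_{ij}r^{j-k}\le r^{m-k}$. Summing over all $k\ge1$,
$$\frac r{r-1}\sum_{i,j}a_{ij}\,r^{j-i}\le m+\frac1{r-1}.\tag{7}$$

*Gains.* We have $w^j\le w^{k-1}+(w^j-w^{k-1})_+$ and $y_{kj}\le\sum_{i\le k}a_{ij}$ for $j\ge1$. The $k$th gain constraint therefore implies
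$$\rho\le\frac1w+\sum_{i\le k}\sum_ja_{ij}\Big(w^{j-k}-\frac1w\Big)_+.$$
Let $N_d=\sum_{t=0}^d(w^t-1/w)$, with $N_d=0$ for $d<0$. Summing over $k\le m$,
$$m\rho\le\frac mw+\sum_{i,j}a_{ij}N_{j-i}.\tag{8}$$

*Comparison.* Direct calculation gives
$$N_0=\frac{3-\sqrt3}2=\frac r{2(r-1)},\qquad N_{d+1}=wN_d+(d+2)N_0\quad(d\ge0).$$
Since $r=w+2$ and $d+2\le2r^d$ for $d\ge0$, induction gives $N_d\le N_0r^d$. This bound also holds for $d<0$. Substituting it into (8) and using (7),
$$\rho\le\frac1w+\frac12+\frac1{2(r-1)m}.$$
Finally, $1/w=(\sqrt3-1)/2$ and $2(r-1)>7$. □

This obstruction does not come from poor conditioning. The weak predictors for $\mathsf T_m$ have correlations $a^{|i-j|}$ with $a=w^{-1/2}$. The smallest eigenvalue of this Toeplitz matrix is at least the minimum of its symbol, $(1-a)/(1+a)>0.24$.

### 5.4 Uniform Near-Optimality

Let $\rho^*$ be the infimum of $\rho(\mathsf T)$ over all tables.

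**Theorem 5.7 (The Price of Anytime Batch Prediction).** *In the average-cost model of Section 2,*
$$0.85<\rho^*\le\frac{\sqrt3}2 .$$
*For every distribution, nonnegative loss and finite library, the following hold for all $T\ge0$:*

1. *Algorithm 1 with its default parameters satisfies $z(A_T)\ge0.85\,z^*(T)$, and its gain is nondecreasing in $T$.*
2. *Algorithm 2 satisfies $z(A_T)\ge\rho^*z^*(T)$.*
3. *Algorithm 1 with $(p,\beta,s)=(1,2,2)$ satisfies $z(A_{2T})\ge0.996\,z^*(T)$.*

*Conversely, for every $\rho>\rho^*$, there is a Gaussian least squares problem in which no anytime predictor has uniform ratio $\rho$, even against the library of single weak predictors.*

*Proof.* Parts 1 and 3 follow from Lemma 5.2 and Propositions 5.3 and 5.4. The gain is nondecreasing because $G$ is. Part 2 and the converse follow from Theorem 5.5.

With the constant $c>0.85$ of Proposition 5.3, Algorithm 1 has uniform ratio $c$ on every nested regression problem. Theorem 5.5 then gives $\rho^*\ge c$. Letting $m\to\infty$ in Theorem 5.6 gives $\rho^*\le\sqrt3/2$. □

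A sufficiently rich library lets us compare with every way of spending the same time.

**Corollary 5.8.** *Suppose there are finitely many weak predictors with fixed positive costs, and $f_0$ is a best constant prediction. Then there exists an anytime predictor with $z(A_T)\ge0.85\,z(f)$ for every $T$ and every program $f$ with $\tau(f)\le T$.*

*Proof.* Let $Z(T)$ be the supremum of $z(f)$ over programs with $\tau(f)\le T$. Let $\tau_-$ be the smallest cost of a weak predictor, and $\tau_+$ the sum of all their costs. A competitor need not evaluate anything twice, so $Z$ is constant after $\tau_+$. We may assume $Z(\tau_+)>0$.

Every program is a mixture of deterministic ones, and components without positive gain can be replaced by $f_0$. The remaining cost–gain pairs lie in $[\tau_-,\tau_+]\times(0,\mathcal R[f_0]]$.

Cover this rectangle by finitely many squares of side $\eta\tau_-$, and form a library with one deterministic program from each occupied square. Each component $f$ then has a representative with cost at most $(1+\eta)\tau(f)$ and gain at least $z(f)-\eta\tau(f)$. By concavity of the profile,
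$$z^*(T)\ge\frac{z^*((1+\eta)T)}{1+\eta}\ge\frac{Z(T)-\eta T}{1+\eta}.$$
For $T\le\tau_+$, mixing with $f_0$ shows that $Z(T)\ge TZ(\tau_+)/\tau_+$. Hence $z^*/Z\to1$ uniformly on $T>0$ as $\eta\to0$. Since $\rho^*>0.85$, Algorithm 2 gives the claim for small $\eta$. □

This corollary asserts existence only. The next one shows that the schedule also works under a hard deadline for a whole batch.

**Corollary 5.9.** *Suppose $f_j$ costs exactly $\tau_j$ on every example. Give a batch of $N$ identically distributed examples the offsets $1/N,\dots,N/N$, and execute the visits of Algorithm 1, with default parameters, in clock order. At any total time at least $N\tau_k$, the expected gain per example is at least $0.85\,z_k-2z_m/N$.*

*Proof.* Let $j(\theta)$ be the largest index released by time $\theta$, or $0$ if there is none. Then
$$F(\theta)=\int_{-\infty}^\theta\tau_{j(\phi)}\,d\phi,\qquad G(\theta)=\int_{\theta-1}^\theta z_{j(\phi)}\,d\phi,$$
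and both integrands are nondecreasing. Comparing sums with integrals, the visits up to clock time $i/N$ cost at most $NF((i+1)/N)$ in total and give average gain at least $G(i/N)$.

Take the largest integer $i$ with $(i+1)/N\le\theta_k$. These visits finish by time $N\tau_k$, and $i/N>\theta_k-2/N$. The function $G$ is $z_m$-Lipschitz, and $G(\theta_k)\ge0.85\,z_k$. Later visits cannot lower the expected gain. □

Theorem 5.7 places the worst-case price of an unknown batch deadline between 13.3% and 15% of the attainable gain. In this setting, curvature and eigenvalue conditions may help in training budgeted predictors, but they are not needed to make those predictors anytime. We have not closed the remaining gap, and we conjecture that $\rho^*=\sqrt3/2$.
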